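# Learning Causal Graphs with Few Spare Labels

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the cheapest way to learn a causal graph with $m$ non-adaptive interventions, when variables have costs and some of them cannot be intervened on. If the skeleton is chordal, with $n$ vertices and chromatic number $\chi$, the budget leaves $s=2^m-\chi$ spare binary labels. We ask two questions: (a) How many spare labels are needed to find a nearly optimal design efficiently? (b) What can be guaranteed with fewer? For (a), we give a randomized approximation scheme whenever $s\ge(\log n)^{2+\eta}$ or $s\ge(\log\chi)^{3+\eta}$, for any fixed $\eta>0$. The previous guarantee was a factor $2+\varepsilon$ with $\Omega(\chi\log n)$ spare labels. For (b), we show that under the Exponential Time Hypothesis the best ratio is $1+m/\sqrt{s+1}$, up to a factor $O(\log\log n)$. In particular, the exponent 2 in (a) is optimal.

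## 1 Introduction

Observational data usually leaves some edges of a causal graph unoriented, and experiments are needed to orient them. Kocaoglu, Dimakis and Vishwanath [9, 10] asked for the cheapest set of $m$ experiments that is guaranteed to do so. They solved this problem for trees, for clique trees, and for $m\ge\chi$, and they proposed greedy algorithms for other chordal skeletons.

Lindgren et al. [11] proved that the problem is NP-hard. They also gave a $(2+\varepsilon)$-approximation, with $\varepsilon=e^{-\Omega(m)}+1/n$, provided that $m\ge\log\chi+\log\log n+5$. This is the best published guarantee that we know of. It does not cover the smallest budget, $m=\lceil\log\chi\rceil$.

We measure the budget on a finer scale, by its *slack* $s=2^m-\chi$, and consider the following problems:

**Problem 1:** How much slack is needed to find, in polynomial time, a design whose cost is within $1+\varepsilon$ of the optimum?

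**Problem 2:** What is the best approximation ratio when there is less slack than this?

We show that the transition occurs at slack roughly $\log^2 n$, and we determine the ratio below the transition up to a factor $O(\log\log n)$. As a result, nearly optimal cost is attainable with the minimum number of experiments, unless $\chi$ lies at, or within $(\log\chi)^{3+\eta}$ below, a power of two. Section 3 states the results, and Sections 4–6 contain the proofs.

## 2 Notation and Terminology

### 2.1 Interventions and Labels

An instance consists of a chordal graph $G=(V,E)$ on $n\ge4$ vertices, rational costs $w_v\ge0$, a set $S$ of non-intervenable vertices, and a budget $m$ written in unary.

A set of interventions learns every causal graph with skeleton $G$ exactly when each edge is cut by one of the interventions [9, Theorem 1]. Record the interventions that contain $v$ in a *label* $\psi(v)\in\{0,1\}^m$. A *design* is then a proper coloring $\psi:V\to\{0,1\}^m$ that is zero on $S$. Its cost is $\sum_v w_v|\psi(v)|$, where the *weight* $|\psi(v)|$ is the number of ones. We assume that a design exists, and write OPT for the minimum cost.

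Logarithms are base 2. Throughout,
$$N=2^m,\qquad s=N-\chi,\qquad \Lambda=\min\{m,\ \log m+\log\log n\}.$$
For numbers $x_{v,j}$ we write $x_j(A)=\sum_{v\in A}x_{v,j}$. Randomized algorithms may flip coins with rational bias.

### 2.2 Chordal Graphs and Bags

Order $V$ so that the earlier neighbors of each vertex form a clique. The *bag* $B_v$ consists of $v$ and its earlier neighbors. Every clique lies in the bag of its last vertex. A vertex set that meets each bag at most $k$ times can be colored greedily with $k$ colors.

The *elimination tree* has an extra root $\rho$ with $B_\rho=\emptyset$. The parent of $v$ is its last earlier neighbor, or $\rho$ if there is none. The set $B_v\setminus\{v\}$ is contained in the bag of the parent. Hence each vertex occupies consecutive bags along a downward path.

The bags form a tree decomposition. Dynamic programming over the labelings of each bag therefore finds an optimal design in time $N^{O(N)}$ times a polynomial.

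## 3 Summary of Contributions

### 3.1 Minimum Cost Designs for Every Budget

**Theorem 1.** *There is an absolute constant $C$ with the following property. For every fixed $\varepsilon\in(0,1)$, a randomized polynomial time algorithm always returns a design, and its expected cost is at most*
$$\left(1+\varepsilon+\frac{Cm}{\varepsilon}\sqrt{\frac{\Lambda\log m}{s+1}}\right)\mathrm{OPT}.$$

The algorithm uses at most $m$ interventions and is compared with the optimum for the same $m$. Unlike Theorems 3 and 4 of [9], it applies to all chordal skeletons and all feasible budgets.

### 3.2 Hardness with Small Slack

The dependence on $s$ is nearly optimal. The Exponential Time Hypothesis (ETH) implies that 3SAT on $\nu$ variables cannot be solved in time $2^{o(\nu)}$.

**Theorem 2.** *The following hold even for unit costs and $S=\emptyset$.*

*a) There is an absolute constant $c>0$ with the following property. Let $s(m)\in[0,m^2]$ be a polynomial time computable integer function. Under ETH, no polynomial time algorithm achieves ratio $cm/\sqrt{s(m)+1}$ for all large $m$ on instances with slack $s(m)$ and $n\le2^m m^{O(1)}$.*

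*b) For every fixed slack $s\ge0$, approximation within any constant factor is NP-hard.*

The same reduction excludes randomized algorithms under the randomized versions of these assumptions. When $m=\lceil\log\chi\rceil$, the two theorems differ by a factor $O(\sqrt{\Lambda\log m})=O(\log\log n)$. We do not close this gap.

**Corollary 1.** *Fix $\eta>0$. There is a randomized polynomial time approximation scheme for the instances with*
$$s\ge\min\{(\log n)^{2+\eta},\ (\log\chi)^{3+\eta}\}.$$
*Under ETH, there is no constant factor approximation for the instances with $s\ge(\log n)^{2-\eta}$.*

*Proof.* Instances with bounded $m$ are solved exactly, so it suffices to check that $m^2\Lambda\log m/(s+1)\to0$ as $m\to\infty$. If $m>\lceil\log\chi\rceil$, this follows from $s\ge2^{m-1}$. Otherwise $m-1<\log\chi\le\log n$. The numerator is then at most $m^3\log m$, and it is also $O((\log n\log\log n)^2)$.

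For the second claim, apply Theorem 2 with $s(m)=\lfloor m^2/\lceil\log m\rceil\rfloor$. ∎

For comparison, the hypothesis of [11] amounts to $s\ge(32\log n-1)\chi$.

### 3.3 A Rounding Algorithm

We group labels into classes of similar weight and round a fractional assignment of vertices to classes. Independent rounding, which DeHaan and Friggstad [5] use for maximum $k$-colorable subgraphs of chordal graphs, can produce errors of order $\sqrt\chi$ in a bag. We need polylogarithmic errors in all bags at once.

**Theorem 3.** *For $v\in V$ and $1\le j\le d$, let $x_{v,j}\ge0$ and $\theta_j\in(0,1]$ be rational. Let $T_j,M_j$ and $L_0,\dots,L_d$ be integers. Put $x_{v,0}=1-\sum_{j\ge1}x_{v,j}$ and $r_j(A)=T_j-x_j(A)$. Suppose that for every vertex $v$, bag $B$ and $j\ge1$,*

$$\sum_{i\ge1}(1+\theta_i)x_{v,i}\le1,\qquad r_j(B)\ge M_j\ge8/\theta_j,\tag{R1}$$
$$x_j(B)+\theta_jr_j(B)+2d\le L_j,\tag{R2}$$
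$$|B|-\sum_{i\ge1}\big(x_i(B)-\theta_ir_i(B)-2d\big)\le L_0.\tag{R3}$$

*Then in polynomial time one can sample a partition $V_0,\dots,V_d$ of $V$ that always satisfies $|V_j\cap B|\le L_j$ for all $j$ and $B$. Moreover, with*
$$\delta=O(\log^2n)\sum_{j\ge1}T_j^2e^{-\theta_j^2M_j/32},$$

*(i) $\Pr[v\in V_j]\le x_{v,j}+\delta$ for $0\le j\le d$;*

*(ii) $\Pr\big[|V_j\cap B|\ge(1+\lambda)x_j(B)+y\big]\le e^{-\lambda y}+\delta$ for $j\ge1$, $\lambda\in(0,1]$ and $y\ge0$.*

The first step draws a tentative assignment in which a class becomes more likely when it is underused. This feedback is similar in spirit to the self-balancing walk of [1].

> **Algorithm 1** Tentative Assignment
>
> For each vertex $v$ in order, with $A=B_v\setminus\{v\}$:
> 1. For $j\ge1$, set $R_j=T_j-Y_j(A)$ and $p_j=x_{v,j}R_j/r_j(A)$.
> 2. Call $j$ *calm at $v$* if $R_j\le(1+\theta_j)r_j(A)$.
> 3. Select at most one calm class, selecting $j$ with probability $p_j$. Set $Y_{v,j}=1$ for this class and $Y_{v,j}=0$ for the other calm classes.
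> 4. For each class that is not calm, draw $Y_{v,j}\in\{\lfloor p_j\rfloor,\lceil p_j\rceil\}$ with mean $p_j$.

The output may be invalid in some bags. We show that its values on any two bags of a downward path can, with high probability, be joined by a valid assignment. The failure bound does not depend on the distance between the bags. Only $O(\log^2n)$ such events matter to any one vertex, which is why $n$ enters Theorem 1 only through $\log\log n$.

## 4 Proof of Theorem 3

Step 3 is well defined by (R1). Conditioned on the past, every $Y_{v,j}$ lies in $\{\lfloor p_j\rfloor,\lceil p_j\rceil\}$ and has mean $p_j$. By induction, $R_j$ is a nonnegative integer, $0\le Y_{v,j}\le R_j$, and $\mathbb EY_{v,j}=x_{v,j}$.

### 4.1 Comparison with Independent Walks

Fix a class $j\ge1$ and drop its index. Fix a downward path $\rho=t_0,t_1,\dots$ with bags $B_i=B_{t_i}$. The *slots at time $i$* are the vertices of $B_i$ and a reservoir $*_i$, for which we set
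$$x(*_i)=T-x(B_i),\qquad Y(*_i)=T-Y(B_i).$$
We call $x(e)$ the *mass* of slot $e$. Step $i$ empties $*_{i-1}$ and the slots in $B_{i-1}\setminus B_i$. It divides their total content $R$ between $t_i$ and $*_i$.

Define a random walk on slots, starting at $W_0=*_0$. If its slot is emptied at step $i$, it moves to $t_i$ with probability $q_i=x(t_i)/(x(t_i)+x(*_i))$, and to $*_i$ otherwise. If its slot is not emptied, it stays. By induction, $\Pr[W_i=e]=x(e)/T$ for each slot $e$ at time $i$.

**Lemma 1.** *Let $A$ and $A'$ be sets of slots at times $a\le c$, respectively. Put*
$$D=(Y-x)(A)-(Y-x)(A'),\qquad \zeta=\mathbf 1[W_a\in A]-\mathbf 1[W_c\in A'],\qquad \nu=T\Pr[\zeta\ne0].$$
*Then $\Pr[D\ge\lambda\nu+y]\le e^{-\lambda y}$ for $\lambda\in(0,1]$ and $y\ge0$.*

*Proof.* Let $g$ be a positive function on the slots at time $i$. The function $k\mapsto g(t_i)^kg(*_i)^{R-k}$ is convex. Among integer random variables with a given mean, the one supported on the two nearest integers minimizes the expectation of any convex function. (Apply Jensen's inequality to the piecewise linear interpolation.) Comparing $Y(t_i)$ with a $\mathrm{Binomial}(R,q_i)$ variable therefore gives
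$$\mathbb E\Big[\prod_{e\text{ at time }i}g(e)^{Y(e)}\ \Big|\ \text{past}\Big]\le\prod_{e\text{ at time }i-1}\mathbb E[g(W_i)\mid W_{i-1}=e]^{Y(e)}.$$

Start with $g=\exp(-\lambda\mathbf 1_{A'})$ at time $c$ and iterate back to time $a$. Multiply the resulting function by $\exp(\lambda\mathbf 1_A)$ and iterate back to time 0, where the only slot has content $T$. We obtain
$$\mathbb Ee^{\lambda(Y(A)-Y(A'))}\le(\mathbb Ee^{\lambda\zeta})^T\le\exp(\lambda T\,\mathbb E\zeta+\lambda^2\nu),$$
using $e^z\le1+z+z^2$ for $|z|\le1$. Since $T\,\mathbb E\zeta=x(A)-x(A')$, Markov's inequality finishes the proof. ∎

Let $A$ be a set of slots at one time, with $x(A)\ge M$. Taking the other set empty, $\lambda=\theta/2$ and $y=\theta x(A)/2$ gives, for each choice of sign,
$$\Pr[\pm(Y-x)(A)>\theta x(A)]\le e^{-\theta^2M/4}.\tag{1}$$
Apply this to the slots emptied when $v$ is processed. Since $p_j\le x_{v,j}T_j$, we get
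$$\mathbb E\big[p_j\,\mathbf 1[j\text{ is not calm at }v]\big]\le x_{v,j}T_je^{-\theta_j^2M_j/4}.\tag{2}$$

### 4.2 Joining Two Bags

Given $Y$, call a pair $(t_a,t_c)$ with $a<c$ *joinable* if the following two conditions hold.

1. Every $v\in B_a\cup B_c$ has $\sum_jY_{v,j}\le1$.
2. There are numbers $z_{v,j}$, for $v\in B_a\cup\dots\cup B_c$ and $j\ge1$, such that $z=Y$ on $B_a\cup B_c$, $\ 0\le z_{v,j}\le(1+\theta_j)x_{v,j}$ elsewhere, and
$$|z_j(B_i)-x_j(B_i)|\le\theta_jr_j(B_i)\qquad(a\le i\le c).$$

A linear program tests this and finds $z$.

**Lemma 2.** *A fixed pair fails to be joinable with probability at most $40\sum_jT_j^2e^{-\theta_j^2M_j/32}$.*

*Proof.* Condition 1 can fail only if $Y_{v,j}\ge1$ for some $v\in B_a\cup B_c$ and some $j$ that is not calm at $v$. By (2), this has probability at most $2\sum_jT_j^2e^{-\theta_j^2M_j/4}$.

For condition 2, fix a class and drop its index. By (1), the inequalities for $i=a$ and $i=c$ fail with probability at most $4e^{-\theta^2M/4}$. It remains to handle $a<i<c$.

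*A flow problem.* Form a network whose nodes are the steps $a+1,\dots,c$. Each slot present during times $a,\dots,c$ is an arc from the step that fills it to the step that empties it. Omit the slots present at both times $a$ and $c$. The other slots at time $a$ are *entering* arcs, which have no tail. The other slots at time $c$ are *leaving* arcs, which have no head. All remaining arcs are *interior*.

Set $\varphi=Y-x$ on all slots at times $a$ and $c$. We seek values $|\varphi(e)|\le\theta x(e)$ on the interior arcs that conserve flow at every node. Given such values, the sum of $\varphi$ over the slots at any time is zero, because it is zero at time $a$. Hence $z=x+\varphi$ satisfies $z(B_i)-x(B_i)=-\varphi(*_i)$, which gives the required inequalities.

For a node set $U$, let $A$ be the entering arcs with head in $U$, and let $A'$ be the leaving arcs with tail in $U$. Let $\operatorname{cap}(U)$ be the mass of the interior arcs with exactly one end in $U$. Define $D,\zeta,\nu$ as in Lemma 1. When $U$ is empty or contains all nodes, $D=0$. So, by the max-flow min-cut theorem, $\varphi$ exists provided that
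$$D\le\theta\operatorname{cap}(U)\quad\text{for every nonempty proper subset }U.\tag{3}$$

Let $k\ge1$ count the consecutive pairs of nodes $i,i+1$ that $U$ separates. Their reservoir arcs give $\operatorname{cap}(U)\ge kM$. Also, a walk with $\zeta\ne0$ must use an interior arc with exactly one end in $U$. Thus $\nu\le\operatorname{cap}(U)$.

*Counting the cuts.* List the entering arcs in order of their heads. Split the list greedily into consecutive groups, each of which is a single arc or has mass at most 1. Two consecutive groups have total mass greater than 1, so there are at most $2T$ groups. Group the leaving arcs in the same way, in order of their tails.

Let $\hat A$ be the union of the groups that meet $A$, and let $\hat A'$ be the union of the groups contained in $A'$. Membership in $A$ or in $A'$ changes at most $k$ times along the corresponding list. Hence at most $k$ groups of each list are split, and each split group has mass at most 1. Since $Y\ge0$, the quantities of Lemma 1 for $(\hat A,\hat A')$ satisfy
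$$D\le\hat D+2k,\qquad\hat\nu\le\nu+2k.$$

Membership in $\hat A$ or in $\hat A'$ also changes at most $k$ times. There are at most $4(2T)^{2k}\le(16T^2)^k$ pairs of unions of groups with this property, and they do not depend on $Y$. Apply Lemma 1 with $\lambda=\theta/8$ and $y=\theta kM/4$ to all these pairs, for every $k\ge1$. The probability of any failure is at most
$$\min\Big\{1,\ \sum_{k\ge1}\big(16T^2e^{-\theta^2M/32}\big)^k\Big\}\le32T^2e^{-\theta^2M/32}.$$
If there is no failure, then every nonempty proper $U$ satisfies
$$D\le\frac\theta8\big(\operatorname{cap}(U)+2k\big)+\frac{\theta kM}4+2k\le\theta\operatorname{cap}(U),$$
because $2k\le\theta kM/4\le\theta\operatorname{cap}(U)/4$. This proves (3). Summing the failure probabilities over the classes proves the lemma. ∎

The next lemma uses the digit-by-digit rounding of Lovász, Spencer and Vesztergombi [12]. See [6] for discrepancy with several colors.

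**Lemma 3.** *Suppose that $(t_a,t_c)$ is joinable. In polynomial time we can assign the vertices of $B_a\cup\dots\cup B_c$ to classes $0,\dots,d$ so that the assignment agrees with $Y$ on $B_a\cup B_c$ and respects the capacities $L_j$ in $B_a,\dots,B_c$.*

Here agreement at $v$ means that $Y_{v,j}=\mathbf 1[v\in V_j]$ for all $j\ge1$.

*Proof.* Round each $z_{v,j}$ down to a multiple of $2^{-\lceil\log n\rceil}$. This changes each bag sum by at most 1. Then put $z_{v,0}=1-\sum_{j\ge1}z_{v,j}$, which is nonnegative by (R1) and condition 1.

Suppose that all entries are multiples of $2^{-i}$, where $i\ge1$. Each vertex has an even number of entries that are odd multiples. Pair these entries. For classes $j<j'$, let $F$ be the set of vertices at which $j$ is paired with $j'$.

The bag–vertex incidence matrix has consecutive ones in each column, so it is totally unimodular. Consider the system
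$$0\le u\le1,\qquad\lfloor|B\cap F|/2\rfloor\le u(B\cap F)\le\lceil|B\cap F|/2\rceil\quad(B=B_a,\dots,B_c).$$
It has the solution $u\equiv1/2$, so we can find an integral solution. For $v\in F$, add $(2u_v-1)2^{-i}$ to $z_{v,j}$ and subtract it from $z_{v,j'}$.

After all pairs of classes are treated, every entry is a multiple of $2^{-i+1}$ in $[0,1]$. Each bag sum has changed by at most $d2^{-i}$. Repeating down to $i=1$ gives an integral assignment with total error at most $1+d\le2d$. Vertices that were already integral are unchanged. The capacities now follow from (R2) and (R3). ∎

### 4.3 Assembling the Partition

For a joinable pair, define $\mathrm{Fill}(a,c)$ as follows. Let $h=\lfloor(a+c)/2\rfloor$. If $c-a\ge2$ and both $(t_a,t_h)$ and $(t_h,t_c)$ are joinable, return the union of $\mathrm{Fill}(a,h)$ and $\mathrm{Fill}(h,c)$. Otherwise return the assignment of Lemma 3. The two recursive outputs overlap only in $B_h$, where both agree with $Y$. By induction, Fill always satisfies the conclusion of Lemma 3.

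Use the heavy path decomposition [13] to partition the edges of the elimination tree into downward paths, so that each root-to-node path meets $O(\log n)$ of them. Process these paths from the top. When we reach a path, its first bag is already assigned.

- If that bag agrees with $Y$ and the endpoints of the path are joinable, apply Fill.
- Otherwise assign the new vertices in order, each to a class that has room in its bag. Such a class exists, because summing (R2) and (R3) gives $|B|\le\sum_{j\ge0}L_j$.

Thus the capacities always hold.

Fix a bag $B$. It agrees with $Y$ whenever a certain list of $O(\log^2n)$ pairs is joinable. The list has $O(\log n)$ pairs for each path on the way to $B$, namely those tested while bisecting towards the relevant bag of that path. It depends only on the tree. By Lemma 2, $B$ agrees with $Y$ except with probability $\delta/2$, for a suitable constant in the definition of $\delta$.

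Now (ii) follows from Lemma 1, and (i) for $j\ge1$ follows from $\mathbb EY_{v,j}=x_{v,j}$. Finally, by (2), Step 3 selects no class at $v$ with probability at most $x_{v,0}+\sum_jT_je^{-\theta_j^2M_j/4}\le x_{v,0}+\delta/2$. This gives (i) for $j=0$. ∎

## 5 Proof of Theorem 1

We may assume that $1/\varepsilon\ge10$ is an integer. The dynamic program of Section 2.2 runs in polynomial time if $m$ is bounded or if $\log\log n\ge2m$. So we assume that $m$ is sufficiently large in terms of $\varepsilon$, and that $\log\log n<2m$. In particular, $\log m+\log\log n\le3\Lambda$.

We use two absolute constants: first a large $C_2$, and then a large $C_1$ depending on $C_2$. Choose a rational $\gamma$ between
$$\max\Big\{\varepsilon,\ \frac{C_1m}{\varepsilon}\sqrt{\frac{\Lambda\log m}{s+1}}\Big\}$$
and twice this number. We prove a ratio of $1+O(\gamma)$ with an absolute implied constant. Rescaling $\varepsilon$ then gives the theorem.

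Suppose first that $\gamma>m/8$. Among independent sets $Z\supseteq S$ that meet every bag of size $N$, find one minimizing $w(V\setminus Z)$. This is a maximum weight independent set problem in a chordal graph: add a large bonus to each vertex for each of these requirements that it fulfills. The zero class of every design is a candidate, so $w(V\setminus Z)\le\mathrm{OPT}$. The graph $G-Z$ can be colored with the $N-1$ nonzero labels. The resulting cost is at most $m\,\mathrm{OPT}\le8\gamma\,\mathrm{OPT}$.

From now on $\gamma\le m/8$. This forces $s\ge1$, and therefore
$$s\ge\frac{C_1^2m^2\Lambda\log m}{2\varepsilon^2\gamma^2}.\tag{4}$$

### 5.1 The Linear Program

Let $\alpha_0=1+\lfloor m\min\{\tfrac12-\varepsilon,\tfrac1{4\gamma}\}\rfloor$. Class 0 consists of the labels of weight at least $\alpha_0$.

Set $\alpha_1=1$ and $\alpha_{j+1}=\lfloor(1+\varepsilon)\alpha_j\rfloor+1$. Let $d$ be the last index with $\alpha_d<\alpha_0$. For $1\le j\le d$, class $j$ consists of the labels outside class 0 whose weight lies in $[\alpha_j,(1+\varepsilon)\alpha_j]$.

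Let $K_j$ be the size of class $j$, and put $K=\sum_{j\ge1}K_j=N-1-K_0$. For $j\ge1$ we have
$$d=O(\varepsilon^{-1}\log m),\qquad d\le\frac m{4\gamma},\qquad m\le K_j\le(m+1)^{2\alpha_j},\qquad K+1\le Ne^{-2\varepsilon^2m}.$$
The last bound is Hoeffding's inequality.

Minimize $\sum_vw_v\sum_{j\ge0}\alpha_jy_{v,j}$ over $u,y\ge0$, subject to
$$u_v+\sum_{j\ge0}y_{v,j}=1,\qquad u_v=1\ \ (v\in S),\qquad u(B)\le1,\qquad y_j(B)\le K_j$$
for all vertices, bags and classes. Every design gives a feasible solution, with $u$ indicating the zero label. Hence the optimal value is at most OPT.

Put $w'_v=(1-u_v)w_v$ and $\bar y_{v,j}=y_{v,j}/(1-u_v)$. If $u_v=1$, let $\bar y_v$ be concentrated on class 0. In both cases $\bar y_{v,j}=y_{v,j}+u_v\bar y_{v,j}$, so
$$\bar y_j(B)\le K_j+1,\qquad w'(V)\le\sum_vw'_v\sum_{j\ge0}\alpha_j\bar y_{v,j}\le\mathrm{OPT}.\tag{5}$$

We can sample an independent set $Z$ with $\Pr[v\in Z]=u_v$. Process the vertices in order. If no earlier neighbor of $v$ is in $Z$, add $v$ with probability $u_v/(1-u(B_v\setminus\{v\}))$. The marginals are correct because the earlier neighbors form a clique. In particular, $S\subseteq Z$.

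It therefore suffices to find a proper labeling of all of $G$ by nonzero labels, with expected $w'$-cost $(1+O(\gamma))\mathrm{OPT}$. Overwriting the labels on an independently sampled $Z$ with zero gives a design whose expected $w$-cost is the same.

### 5.2 Rounding to Classes

For $j\ge1$ put $\kappa_j=K_j+1$, and define
$$\theta_j=\frac{\gamma\alpha_j}m\le\frac14,\qquad x_{v,j}=(1-2\theta_j)\bar y_{v,j}+\frac{2\theta_j\kappa_j}N,$$
$$b=\Big\lceil\frac{C_2m\Lambda}\gamma\Big\rceil,\qquad M_j=\Big\lceil\frac b{\theta_j}\Big\rceil,\qquad T_j=\kappa_j+M_j,$$
$$H=\frac{8db}\varepsilon,\qquad L_j=K_j+4b,\qquad L_0=K_0-H.$$
Write $\theta=\theta_1=\gamma/m$ and $\kappa=\sum_{j\ge1}\kappa_j=K+d$. Since $m$ is large,
$$b\ge\max\{8,2d\},\qquad b\le\theta_jM_j\le2b,\qquad \kappa/N\le\theta/4,\qquad M_j,H\le m^4.$$

We check the hypotheses of Theorem 3. For a bag $B$, let $g=N-|B|\ge s$. By (5),
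$$\sigma_j:=\kappa_j-x_j(B)=(1-2\theta_j)\big(\kappa_j-\bar y_j(B)\big)+2\theta_j\kappa_jg/N\ge0.$$
Thus $r_j(B)=\sigma_j+M_j\ge M_j$.

We have $(1+\theta_j)(1-2\theta_j)\le1-\theta$ and $2\theta_j(1+\theta_j)\le1$. Hence $\sum_j(1+\theta_j)x_{v,j}\le1-\theta+\kappa/N\le1$, which proves (R1). The left side of (R2) is at most $\kappa_j+3b\le L_j$.

For (R3), the bound $\bar y_0(B)\le K_0+1$ gives $\sum_{j\ge1}(\kappa_j-\bar y_j(B))\le g+d$. Consequently,
$$\sum_{j\ge1}(1+\theta_j)\sigma_j\le(1-\theta)(g+d)+g\kappa/N\le g+d-\theta s/2.$$
The left side of (R3) is therefore
$$|B|-\kappa+\sum_j(1+\theta_j)\sigma_j+\sum_j(\theta_jM_j+2d)\le K_0+1+3db-\theta s/2.$$
Now $H=O\big(C_2m\Lambda\log m/(\varepsilon^2\gamma)\big)$, so (4) gives $\theta s/2\ge2H$ when $C_1$ is large. Since $1+3db\le H$, (R3) follows.

Finally, $\ln T_j=O(\alpha_j\log m)$ and $\theta_j^2M_j\ge C_2\alpha_j\Lambda$. Since $\log m+\log\log n\le3\Lambda$, a large $C_2$ gives $\delta\le m^{-3}$. Let $V_0,\dots,V_d$ be the partition from Theorem 3.

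### 5.3 From Classes to Labels

Reserve the $H$ heaviest labels. They belong to class 0, because (R3) for the empty bag gives $L_0>0$. Allot $8b/\varepsilon$ of them to each class $j\ge1$. We label the parts as follows.

*The part $V_0$.* Color it with at most $L_0$ colors. Match these colors uniformly at random with the same number of lightest labels in class 0. The expected weight at each vertex is at most the average weight in class 0. This is at most $Nm/(2K_0)\le\mu_0:=(1+\varepsilon)m/2$.

*A part $V_j$ with $j\ge1$ and $K_j\ge4b/\varepsilon$.* Color it with $K_j+4b$ colors. Match the colors at random with the labels of class $j$ and $4b$ of its reserved labels. Each vertex gets a reserved label with probability at most $\varepsilon$.

*A part $V_j$ with $j\ge1$ and $K_j<4b/\varepsilon$.* Here we use the thinning idea of [5]. Mark each vertex of $V_j$ independently with probability $1-3\varepsilon$. Keep a marked vertex $v$ if $B_v$ contains at most $K_j$ marked vertices of $V_j$. The kept vertices have clique number at most $K_j$, and we color them with the labels of class $j$. We color the others with reserved labels, which suffice because $L_j\le8b/\varepsilon$.

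In the last case, apply (ii) with $\lambda=\varepsilon$ and $y=\varepsilon K_j/2$. It gives $|V_j\cap B_v|\le(1+2\varepsilon)K_j$, except with probability $\delta+e^{-\varepsilon^2m/2}$. When this inequality holds, the expected number of marked vertices in $V_j\cap B_v$ is at most $(1-\varepsilon)K_j$. By Hoeffding's inequality, their number then exceeds $K_j$ with probability at most $e^{-\varepsilon^2m}$. Taking all cases together, a given vertex gets a reserved label with probability at most
$$3\varepsilon+d\big(\delta+2e^{-\varepsilon^2m/2}\big)\le4\varepsilon.$$

Lastly, exchange the reserved labels with the $H$ labels of weight 6 whose color classes have the smallest total $w'$. These two sets of labels are disjoint for large $m$, and the exchange keeps the labeling proper. Vertices that had reserved labels now have weight 6, so they contribute at most $24\varepsilon\,w'(V)$ in expectation. The displaced vertices contribute at most $mH\,w'(V)/\binom m6=O(w'(V)/m)$.

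It remains to bound the cost of all other vertices. Put $\mu_j=(1+\varepsilon)\alpha_j$ for $j\ge1$. By the choice of $\alpha_0$, we have $\mu_0\le(1+O(\gamma))\alpha_0$. Also, for $j\ge1$,
$$x_{v,j}\le\bar y_{v,j}+\kappa_j/N,\qquad x_{v,0}\le\bar y_{v,0}+\sum_{i\ge1}2\theta_i\bar y_{v,i},\qquad2\theta_j\mu_0\le2\gamma\alpha_j.$$
Together with (i), these give
$$\sum_{j\ge0}\mu_j\Pr[v\in V_j]\le(1+O(\gamma))\sum_{j\ge0}\alpha_j\bar y_{v,j}+\frac{m\kappa}N+(d+1)m\delta.$$
The last two terms are $O(\gamma)$. Multiply by $w'_v$, sum over $v$, and apply (5). The total expected $w'$-cost is $(1+O(\gamma))\mathrm{OPT}$. ∎

## 6 Proof of Theorem 2

As in the split graph reduction of Yannakakis and Gavril [14], we encode a set system by attaching vertices to a large clique. The gap between zero and square-root discrepancy is the one studied by Charikar, Newman and Nikolov [3]. We construct the version that we need directly.

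We start from a theorem of Feige [7, Proposition 2.1.2]. Consider formulas in which every clause has three distinct variables and every variable occurs in exactly five clauses. For some $\beta_0>0$, it is NP-hard to distinguish satisfiable formulas of this kind from those in which every assignment falsifies at least a $\beta_0$ fraction of the clauses.

### 6.1 A System of Tests

A *test* on a set $\Omega$ is a pair $(A,\tau)$, where $A\subseteq\Omega$, $|A|\le5$, and $\tau$ is an integer with $0\le\tau\le\min\{3,|A|\}$. Its *deviation* on $X\subseteq\Omega$ is $|A\cap X|-\tau$.

**Lemma 4.** *There is a constant $\beta>0$ with the following property. Given a 3CNF formula $\Phi$ and an integer $p_0$, we can construct in time $\mathrm{poly}(|\Phi|,p_0)$ a list of $p$ tests on a set $\Omega$ of size $2q$. Here $p\ge\max\{p_0,q\}$ is a power of two, and:*

*a) At least half of the tests are $(\emptyset,0)$.*

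*b) The deviations on any $X$ sum to $6(|X|-q)$.*

*c) If $\Phi$ is satisfiable, some $X$ of size $q$ has all deviations zero. Otherwise every $X$ has at least $\beta p$ nonzero deviations.*

*Proof.* Apply Feige's reduction, and take disjoint copies to obtain $k\ge p_0$ clauses. Introduce two new variables for each clause. Let $\Omega$ be the set of all literals, so that $q=13k/5$.

For each clause, take its three literals and its two new positive literals as a test with $\tau=3$. Take the negations of these five literals as a test with $\tau=2$. For each variable $z$, include the test $(\{z,\bar z\},1)$ once if $z$ is old, and five times if $z$ is new.

Every literal lies in six tests, and the values $\tau$ sum to half of the total size of the tests. This gives (b). There are at most $13k$ tests so far. Add empty tests until their number $p$ is a power of two in $[26k,52k)$. This gives (a).

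A satisfying assignment extends to the new variables so that its true literals have all deviations zero. Conversely, given $X$, set $z$ true exactly when $z\in X$. A clause is satisfied if its first test and the tests of its three variables have deviation zero. Each test is relevant to at most five clauses. Hence an unsatisfiable $\Phi$ forces at least $\beta_0k/5\ge\beta_0p/260$ nonzero deviations. ∎

### 6.2 The Skeleton

Let $h=s+1$ and $\ell=hq+s$. For a large absolute constant $C_3$, assume that
$$p\ge C_3h,\qquad p^2\ge12m,\qquad\ell\le e^{m/8}/8.\tag{6}$$

Index the tests by the field $\mathbb F_p$, and fix distinct points $\xi_1,\dots,\xi_h\in\mathbb F_p$. For a polynomial $f$ of degree at most 3, let $(A_i,\tau_i)$ be the test with index $f(\xi_i)$, and put
$$A_f=\bigcup_iA_i\times\{i\}\subseteq\Omega\times[h],\qquad\tau_f=\sum_i\tau_i.$$
For a uniformly random $f$, these $h$ tests are uniform and 4-wise independent [8].

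We build the graph in three stages.

1. Take a clique $Q$ on $\chi=N-s$ vertices. Choose a subset $F$ of size $hq$. In $Q\setminus F$, choose $g=\lfloor N/\ell\rfloor-1\ge N/(2\ell)$ disjoint *blocks* of size $\ell$. Split each block as $P=P'\cup P''$, with $|P'|=hq$ and $|P''|=s$.
2. For each block $P$, add a clique $E_P$ that is a copy of $\Omega\times[h]$, and join it to $Q\setminus(F\cup P')$. Let $Q_P$ be the resulting clique, which has size $\chi$.
3. For each $P$ and $f$, add a clique on $\tau_f+s$ vertices, called a *probe*. Join it to $Q_P\setminus(A_f\cup P'')$, where $A_f$ is viewed as a subset of $E_P$.

In the order of construction, the earlier neighbors of each vertex form a clique. Since $\tau_f\le|A_f|$, the graph is chordal with chromatic number $\chi$. All costs are 1.

There are $\Gamma=gp^4$ probes, each of size at most $4h$, and at most $3N$ other vertices. Thus $n\le Np^{O(1)}$. Since $\ell\le2p^2$, we also have $\Gamma\ge Np^2/4\ge3Nm$.

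### 6.3 The Gap

Let $t\ge1$ be such that at least $\ell$ labels have weight at most $t$.

*Suppose that $\Phi$ is satisfiable.* Choose $\ell$ labels of weight at most $t$. Put $hq$ of them on $F$, and leave the other $s$ unused on $Q$. Put all remaining labels on $Q\setminus F$.

Take $X$ from Lemma 4(c). In each $E_P$, give the labels of $F$ to $X\times[h]$, and the labels of $P'$ to the other vertices. Each probe can then use the $\tau_f$ labels on $A_f\cap(X\times[h])$ together with the $s$ unused labels. Therefore
$$\mathrm{OPT}\le3Nm+4ht\Gamma\le5ht\Gamma.\tag{7}$$

*Suppose that $\Phi$ is unsatisfiable.* Fix any design, and call a label *light* if its weight is at most $m/4$. By Hoeffding's inequality and (6), there are at most $Ne^{-m/8}\le g/4$ light labels. The labels on $Q$ are distinct, so at least half of the blocks contain no light label. Fix such a block $P$.

Let $X\subseteq E_P$ be the set of vertices with light labels. Every label on $E_P$ either occurs on $F\cup P'$ or is one of the $s$ labels absent from $Q$. Hence $|X|\le hq+s$.

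Similarly, every label on the probe for $(P,f)$ either occurs on $A_f\cup P''$ or is one of the $s$ labels absent from $Q_P$. So the probe has at most $|A_f\cap X|+s$ light labels. With $\Delta=|A_f\cap X|-\tau_f$, its cost is at least $(m/4)\max\{-\Delta,0\}$.

Choose $f$ uniformly at random. By Lemma 4(b),
$$\mathbb E\Delta=6(|X|-hq)/p\le6s/p\le6/C_3.$$
Moreover, $\Delta$ is a sum of $h$ deviations $\zeta_i\in[-3,3]$, which are 4-wise independent. Lemma 4(c) gives $\mathbb E\zeta_i^2\ge\beta$. Lemma 4(a) and the Cauchy–Schwarz inequality give $(\mathbb E\zeta_i)^2\le\mathbb E\zeta_i^2/2$. Hence $\Delta_0=\Delta-\mathbb E\Delta$ satisfies
$$\mathbb E\Delta_0^2\ge\beta h/2,\qquad\mathbb E\Delta_0^4\le3\cdot6^4h^2.$$

As in the fourth moment method [2], Hölder's inequality gives
$$\mathbb E|\Delta_0|\ge\frac{(\mathbb E\Delta_0^2)^{3/2}}{(\mathbb E\Delta_0^4)^{1/2}}\ge4c_0\sqrt h,$$
where $c_0>0$ depends only on $\beta$. Since $\Delta_0$ has mean zero, taking $C_3\ge6/c_0$ gives
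$$\mathbb E\max\{-\Delta,0\}\ge2c_0\sqrt h-6/C_3\ge c_0\sqrt h.$$
Summing over the probes of all blocks without light labels, we obtain
$$\mathrm{OPT}\ge c_0m\sqrt h\,\Gamma/8.\tag{8}$$

The ratio between the bounds (8) and (7) is
$$\frac{c_0m}{40\,t\sqrt{s+1}}.$$

For part (a), let $\Phi$ have $\nu$ variables and $O(\nu^3)$ distinct clauses. Take $m=\lceil\sqrt\nu\rceil$, $s=s(m)$ and $p_0=\lceil C_3(h+m)\rceil$. Then $p,\ell\le m^{O(1)}$. So (6) holds for large $\nu$, and $t$ can be taken to be an absolute constant. The graph has at most $2^m m^{O(1)}$ vertices. For a small absolute constant $c$, an algorithm with ratio $cm/\sqrt{s+1}$ would decide $\Phi$ in time $2^{O(\sqrt\nu)}$, contradicting ETH [4].

For part (b), fix $s$ and an integer $D\ge16$. Apply Lemma 4 with $p_0$ sufficiently large. Then take $t=\lceil\log\ell\rceil$ and $m=Dt$. At least $2^t\ge\ell$ labels have weight at most $t$, and (6) holds. The graph has polynomial size, and the gap is $c_0D/(40\sqrt{s+1})$. This can be made larger than any given constant. ∎
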